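\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}

\title{\sf Spurious Factors in Sparse Bayesian\\ Multidimensional Item Response Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric priors promise to learn the number of latent traits behind binary questionnaire data. For the probit model with a spike-and-slab LASSO Indian buffet prior, Li, Gibbons and Ro\v{c}kov\'a bound the posterior number of factors by a multiple of $k_0S$, where $k_0$ is the true number and $S$ the column sparsity. They allow far more items $J$ than respondents $n$. We study how far this guarantee can be taken. Its proof leaves out the item intercepts, and we show that with unknown intercepts it fails once $J\ge Cn^2\log n$. For a fixed slab, every loading matrix meeting their sparsity assumption, and all bounded intercepts of mean square at most $3$, the posterior then has more than $cn$ factors. The exponent $2$ is sharp: for a class of symmetric intercept distributions, including some for which this failure occurs, we prove the guarantee for $J\le cn^2/\log n$. Finally, with known intercepts and polynomially many items, we construct identifiable loading matrices for which the order $k_0S$ is attained under a polynomially diffuse slab, and is attained up to a factor $\log J/\log\log J$ under a fixed slab.
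\end{abstract}

\noindent{\it Keywords:} Indian buffet process; Spike-and-Slab LASSO; Probit factor analysis; Incidental parameters; Posterior inconsistency

\section{Introduction}

Choosing the number of latent traits is the first task of an exploratory item factor analysis. In multidimensional item response theory (MIRT), the answer of respondent $i\le n$ to item $j\le J$ is modeled as
\begin{equation}\label{eq:model}
Y_{ij}\mid \theta_i,B_j,d_j\sim\text{Bernoulli}\{\Phi(d_j+B_j'\theta_i)\},\qquad \theta_i\sim N(0,I),
\end{equation}
where $B_j$ is row $j$ of a loading matrix $B$ and $d_j$ is an intercept. Probit models with very large $J$ also arise in ecology, where the items are species \cite{SD}.

Li, Gibbons and Ro\v{c}kov\'a \cite{LGR} give $B$ infinitely many columns under a spike-and-slab LASSO Indian buffet process (SSL-IBP) prior, and give each $d_j$ a diffuse Laplace prior. Suppose that the true loading matrix has $k_0$ columns with at most $S$ nonzero entries each, that $J>n$, and that $k_0S\log^2J=o(n)$. Their Theorem 3.4 states that the effective number of factors satisfies
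\begin{equation}\label{eq:guarantee}
K(B)\le C_0k_0S
\end{equation}
with posterior probability tending to one. The theorem is stated for model \eqref{eq:model}, but the prior mass calculation in its proof uses the predictor $B_j'\theta_i$ without an intercept. This raises two questions. Does \eqref{eq:guarantee} survive $J>n$ unknown intercepts? Can the factor $S$ be removed?

Earlier theory concerns mainly the linear factor model. The bound \eqref{eq:guarantee} originates with Ro\v{c}kov\'a and George \cite{RG}. Consistency for the number of factors has been proved under other priors by Gao and Zhou \cite{GZ}, Ohn and Kim \cite{OK}, and Ohn, Lin and Kim \cite{OLK}. The last paper also reports overestimation by IBP priors in simulations. These results involve at most one nuisance parameter, a common noise variance. Recent priors and samplers for dimension selection include \cite{CF} and, for probit responses, \cite{ZTLG}. We know of no earlier lower bound on the posterior number of factors in model \eqref{eq:model}.

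The closest precedent for our mechanism is the magnitude inflation of Ma and Liu \cite{ML}. In a linear model with a fixed number of factors, they show that diffuse priors on $n$ or more loadings per column overwhelm the prior on the factor scores. Here the many priors sit on the intercepts, which are incidental parameters in the sense of \cite{NS}, and what they distort is the dimension. In contrast to the overestimation caused by misspecified mixtures \cite{CCB}, the likelihood is correct. We also use the known fact that a column with one nonzero loading acts as noise \cite{FHL}, and the counting of sign patterns of low-rank matrices \cite{Warren,SAJ}.

We prove three results under the prior calibration of \cite{LGR}.
\begin{enumerate}
\item With a fixed slab and bounded unknown intercepts of mean square at most $3$, the posterior has more than $cn$ factors once $J\ge Cn^2\log n$ (Theorem \ref{thm:fail}). Since $k_0S=o(n)$, this refutes \eqref{eq:guarantee} for the model with intercepts.
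\item With a fixed slab and intercepts drawn from a class of symmetric laws, \eqref{eq:guarantee} holds for $J\le cn^2/\log n$ (Theorem \ref{thm:hold}). For laws covered by both results, the critical number of items is therefore $n^{2+o(1)}$.
\item With known intercepts and polynomial $J$, there are identifiable truths with $k_0=O(\log J/\log\log J)$ for which the posterior has more than $S/24$ factors. Under a polynomially diffuse slab, $k_0$ is bounded (Theorem \ref{thm:sharp}).
\end{enumerate}

Section \ref{sec:example} explains the first result through an example. Section \ref{sec:model} specifies the prior and the assumptions, Section \ref{sec:results} states the theorems, and Section \ref{sec:discussion} discusses their scope. The proofs are in the Appendix.

\section{One Factor per Respondent}\label{sec:example}

Let $\psi(x)=\frac{\lambda_1}2e^{-\lambda_1|x|}$, with $\lambda_1<e^{-2}$, be the density of both the slab and the intercepts. Suppose that the items are in truth independent, and compare two explanations of the data.

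The first has no factors. The pass rate $\Phi(d_j)$ of an item then has prior density $\psi(d)/\phi(d)$ at the point $\Phi(d)$. This is at most
\begin{equation}\label{eq:kappa}
\kappa(d):=\frac{\lambda_1}{2\phi(d)}\le\exp\{-1.77+d^2/2\}.
\end{equation}
A diffuse prior thus expects most items to be passed by almost everyone or by almost no one.

The second has $n$ factors, slab loadings throughout, and scores $\theta_i=e_i$. Then $Y_{ij}=\one\{d_j+B_{ji}+\varepsilon_{ij}>0\}$ with standard normal $\varepsilon_{ij}$. Once $B$ is integrated out, the responses are still independent given the intercepts. The pass rate is now $F(d_j)$, where $F$ is the distribution function of $B_{ji}+\varepsilon_{ij}$. Since $|x-\varepsilon|\ge|x|-\varepsilon\operatorname{sgn}x$, we have $F'(x)\le e^{\lambda_1^2/2}\psi(x)$. Hence $F(d_j)$ has density at least $e^{-\lambda_1^2/2}>0.9908$ on $(0,1)$, and the item total $s_j=\sum_iY_{ij}$ satisfies
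\begin{equation}\label{eq:billiard}
P(s_j=s)\ge\frac{0.9908}{n+1},\qquad s=0,\dots,n .
\end{equation}
This is almost exactly Bayes's billiard table.

The spurious factors create no dependence, but they replace the prior on pass rates by a nearly uniform one. By \eqref{eq:kappa}, that gains a constant factor on every item of moderate difficulty. Placing $n^2$ scores near the identity matrix costs $e^{-Cn^2\log n}$, and this price is paid only once. The comparison is only a guide, because a proof must also rule out every explanation with few factors.

\section{Model and Assumptions}\label{sec:model}

Let $\Theta$ be the $n\times\infty$ matrix with rows $\theta_i$. The SSL-IBP prior draws
\[
v_l\overset{\text{iid}}\sim\text{Beta}(\alpha,1),\qquad \omega_k=\prod_{l\le k}v_l,\qquad \gamma_{jk}\mid\omega_k\sim\text{Bernoulli}(\omega_k).
\]
Given $\Gamma=(\gamma_{jk})$, the loadings are independent Laplace variables, with rate $\lambda_1$ if $\gamma_{jk}=1$ (slab) and rate $\lambda_{0k}$ otherwise (spike). The intercepts are independent with density $\psi$. We write $\Pi$ for the joint prior, including $\Theta$. Following \cite{LGR,RG}, call $B_{jk}$ \emph{active} if
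\[
|B_{jk}|\ge\tau_k:=\frac1{\lambda_{0k}-\lambda_1}\log\frac{\lambda_{0k}(1-\omega_k)}{\lambda_1\omega_k},
\]
and let $K(B)$ be the index of the last column with an active loading.

The data follow \eqref{eq:model} with parameters $(B_0,d_0)$. The nonzero columns of $B_0$ are the first $k_0\ge1$, and each has at most $S$ nonzero entries. An item is \emph{null} if its row of $B_0$ is zero. We use the following assumptions, taken from \cite{LGR}.
\begin{enumerate}
\item[(A)] $J>n$ and $k_0S\log^2J=o(n)$.
\item[(B)] $\|B_0\|_2<\sqrt S$.
\item[(P)] $\alpha=1/J$, $\lambda_1<e^{-2}$, and $\lambda_{0k}\ge2J^2k^3n/S$ for all $k$.
\end{enumerate}
The spike condition is in the form used in Appendix B of \cite{LGR}; any larger spike rates are allowed. Assumption (C) of that paper always holds, because $\phi^2/\{\Phi(1-\Phi)\}$ is bounded. An event holds \emph{with high posterior probability} if its expected posterior probability tends to one as $n\to\infty$. When $d_0$ is random, the expectation includes $d_0$.

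\section{Posterior Asymptotics}\label{sec:results}

\subsection{Failure Beyond $n^2\log n$ Items}

\begin{theorem}\label{thm:fail}
Assume (A) and (P) with $\lambda_1$ fixed, except that $\alpha$ may be any number in $(0,1]$. Fix $a<\infty$. There are $c,C>0$, depending only on $\lambda_1$ and $a$, such that the following statements hold whenever
\[
J\ge C\{n^2\log n+n\log(1/\alpha)\}.
\]
\begin{enumerate}
\item[(a)] If $\max_j|d_{0j}|\le a$ and $J^{-1}\sum_jd_{0j}^2\le3$, then $K(B)>cn$ with high posterior probability.
\item[(b)] Let $\alpha\le1/J$, and let the $d_{0j}$ be iid from a fixed bounded density $g$ on $[-a,a]$ with second moment below $3$. Then, for some $c'>0$ and with high posterior probability, more than $cn$ columns each contain at least $c'\log J$ active loadings, and at least $c'J$ null items have an active loading.
\end{enumerate}
\end{theorem}

The theorem applies to every loading matrix allowed by (A). By part (b), discarding columns with only a few active loadings does not repair the count. Nor does lowering the intensity, the remedy used by \cite{OK} in the linear model: any fixed power of $J^{-S}$ in place of $1/J$ leaves the order $n^2\log n$ unchanged. A different fixed prior on the intercepts does not restore the guarantee either.

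\begin{proposition}\label{prop:any}
Replace the prior density of the intercepts by any fixed bounded density $\varpi$ that is continuous and positive at zero. Then Theorem \ref{thm:fail}(a) holds for some $a>0$, with $a,c,C$ depending on $\lambda_1$ and $\varpi$. In particular it holds for $d_0=0$.
\end{proposition}

Both results are proved in Appendix \ref{app:fail}.

\subsection{Validity Below $n^2/\log n$ Items}

The usual prior mass argument charges at least a constant for each intercept, and so cannot give a bound below the order $J/\log J$. The next theorem recovers \eqref{eq:guarantee} itself.

\begin{theorem}\label{thm:hold}
Assume (A), (B) and (P) with $\lambda_1$ fixed. Let the $d_{0j}$ be iid with density $g=h\psi$, where $h$ is a fixed function that is twice continuously differentiable, compactly supported, even, and nonincreasing on $[0,\infty)$. There are $c,C_0>0$ such that, if $J\le cn^2/\log n$, then $K(B)\le C_0k_0S$ with high posterior probability.
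\end{theorem}

If $h$ is supported in $[-1,1]$, Theorem \ref{thm:fail}(b) applies as well. The exponent $2$ therefore cannot be improved in either theorem. For instance, take one true factor on a bounded number of items. The posterior number of factors is bounded for $J\le cn^2/\log n$ and exceeds $cn$ for $J\ge Cn^2\log n$. The proof is in Appendix \ref{app:hold}.

\subsection{The Factor $S$ Cannot Be Removed}

With known intercepts and $\lambda_1$ at least a fixed power of $1/J$, the bound \eqref{eq:guarantee} is correct; Appendix \ref{app:prelim} contains a short proof. It is also close to the best possible.

\begin{theorem}\label{thm:sharp}
Let the intercepts be known to be zero. Assume (P), $n<J\le n^{A_0}$ and $\lambda_1\ge J^{-A_0}$ for a fixed $A_0$. Let $r$ be the least positive integer with
\[
e^7\lambda_1/\sqrt r\le\min\{1/2,\ J^{-4/r}\},
\]
put $k_0=12r$, and let $2k_0\le S\le n^{1/10}$. For large $n$ there is a matrix $B_0$ with $k_0$ columns, each having exactly $S$ nonzero entries, such that (A) and (B) hold and $K(B)>S/24$ with high posterior probability. Moreover, $B_0$ is lower triangular with positive diagonal, its $k_0$th singular value is at least $1/2$, and deleting any row leaves two disjoint submatrices of rank $k_0$.
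\end{theorem}

Thus $B_0$ meets the identification conditions of \cite[Theorem 3.3]{LGR}. If $\lambda_1\le J^{-\beta}$ for a fixed $\beta>0$, then $r\le4/\beta+1$ for large $n$, and \eqref{eq:guarantee} is attained up to a constant. If $\lambda_1$ is fixed, then $r\asymp\log J/\log\log J$, and \eqref{eq:guarantee} is attained up to that factor.

The cause is the scale invariance of the probit link. Giving an item a private factor and enlarging its other loadings leaves the likelihood unchanged, while the enlargement gains prior volume in $r$ directions. The proof is in Appendix \ref{app:sharp}.

\section{Discussion}\label{sec:discussion}

An infinite factor prior can supply noise as well as dependence. In a probit model the noise sets the scale of every other parameter, so extra factors can compensate for a prior that is too diffuse. This limits the range of \eqref{eq:guarantee} through the intercepts, and its precision through the loadings.

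Our results are asymptotic and concern the full, untruncated posterior. They make no claim about the modes found by the EM algorithm of \cite{LGR}, whose data examples all have $J$ far below $n^2$. A factor $\log^2n$ separates Theorems \ref{thm:fail} and \ref{thm:hold}. We have not located the threshold for intercept laws outside the class of Theorem \ref{thm:hold}, where failure might begin earlier. For very long item lists, the results suggest learning the distribution of the intercepts instead of fixing it.

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminaries}\label{app:prelim}

Throughout, $n$ is large, and $c,C$ denote positive constants that depend only on the fixed quantities of the theorem being proved. We write $|\cdot|$ for the Euclidean norm, $Y_j$ for the responses to item $j$, and $b=(\gamma_{jk}B_{jk})$ for the slab part of $B$. The set of null items is $\cN$, and the whole parameter space is $\Omega$. By (A), $|\cN|\ge J-n$, $\log J=o(n)$ and $\lambda_{0k}\ge2J^2k^3$. We use three facts.

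\emph{Sign patterns.} Let $P_1,\dots,P_N$ be real polynomials of degree at most $2$ in $\ell$ variables. If $N\ge\ell$, the vector $(\one\{P_i(x)<0\})_i$ takes at most $(8eN/\ell)^\ell$ values. This is \cite[Theorem 3]{Warren}, applied after adding a small positive constant to each $P_i$. For all $N$, the number is thus at most $\{8e(1+N/\ell)\}^\ell$.

\emph{Poisson structure} \cite{TGG}. The $\omega_k$ form a Poisson process on $(0,1)$ with intensity $\alpha/\omega$. Hence the nonzero columns of $b$ form a Poisson process on $\mathbb R^J$. Their number $K_+$ has mean $\alpha\sum_{j\le J}1/j$, and the columns $xe_j$ have intensity $(\alpha/J)\psi(x)\,dx$. For $\alpha\le1$, given $v_1,\dots,v_k$, all later columns of $\Gamma$ vanish with probability at least $\Pi(K_+=0)\ge1/(eJ)$.

\emph{Centered perturbations.} Since $(\log\Phi)''\ge-1$, Jensen's inequality gives, for real $x_m$ and mean-zero random variables $\xi_m$,
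\begin{equation}\label{eq:jensen}
E\prod_m\Phi(x_m+\xi_m)\ge\exp\Big\{-\frac12\sum_mE\xi_m^2\Big\}\prod_m\Phi(x_m).
\end{equation}

Part (i) of the next lemma is the tail bound of \cite{RG}.

\begin{lemma}\label{lem:prior}
Assume (A) and (P), with any $\alpha\le1$ and $\lambda_1\ge J^{-A_0}$.
\begin{enumerate}
\item[(i)] $\Pi(B_{jk}\text{ is active})\le2\alpha^k$. If $\alpha\le1/J$, then $\Pi\{K(B)>k\}\le4J^{-k}$.
\item[(ii)] Let $T\ge\log J$. With prior probability at least $1-6e^{-T}$, all scores satisfy $|\theta_{ik}|\le2\sqrt{T+\log k}$, and every loading that is a spike or is inactive satisfies $|B_{jk}|\le CTS/(J^2nk^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\tau_k\ge0$, its definition gives $(1-\omega_k)e^{-\lambda_{0k}\tau_k}\le\omega_k$. If $\tau_k<0$, then $\omega_k>1/2$. In both cases $B_{jk}$ is active with conditional probability at most $2\omega_k$, and $E\omega_k\le\alpha^k$. Summing over items and later columns gives the second claim.

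(ii) Union bounds give the claim on the scores, and show that all spikes are at most $2(T+\log k)/\lambda_{0k}$, outside an event of probability $5e^{-T}$. The expected number of slab loadings in columns with $\omega_k<e^{-2T}$ is $J\alpha e^{-2T}\le e^{-T}$. In the other columns, $\tau_k\le2\{\log(\lambda_{0k}/\lambda_1)+2T\}/\lambda_{0k}$. This decreases in $\lambda_{0k}$, so we may insert the lower bound in (P).
\end{proof}

Let $m_0$ be the law of $Y_j$ for an item with zero loadings whose intercept is drawn from the prior, or is zero if the intercepts are known. Let $p_0$ be the true law of the non-null responses given their intercepts. For a parameter event $\cA$, define
\[
Z_0(\cA)=\frac{\int_\cA p(Y\mid B,\Theta,d)\,d\Pi}{p_0(Y_{\cN^c})\prod_{j\in\cN}m_0(Y_j)},\qquad\text{so that}\quad\Pi(\cA\mid Y)=\frac{Z_0(\cA)}{Z_0(\Omega)}.
\]

\begin{lemma}\label{lem:evidence}
Assume (A), (B), (P), $\lambda_1\ge J^{-A_0}$, and bounded true intercepts. For some $C_1$, we have $Z_0(\Omega)\ge J^{-C_1k_0S}$ with probability tending to one.
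\end{lemma}

\begin{proof}
Require $v_1\in[1/(2J),1/J]$ and $v_2,\dots,v_{k_0}\ge1-1/(2k_0)$. Then $\omega_k\in[1/(4J),1/J]$ for $k\le k_0$. The Beta density is at least $\alpha$, so $\Gamma$ equals the support of $B_0$ with probability at least $J^{-Ck_0S}$. Require also that the slab loadings and the non-null intercepts lie within $J^{-4}$ of the truth. By (B), $\sum_{j,k}|B_{0jk}|\le k_0S$, so the resulting event still has probability at least $J^{-Ck_0S}$.

Restrict $\Theta$ to the event $J\sum_{i,k}\theta_{ik}^2/\lambda_{0k}^2\le1/2$, whose probability tends to one. By \eqref{eq:jensen}, integrating out the spikes loses at most a factor $e^{-1/2}$ relative to setting them to zero. The null items then contribute exactly $\prod m_0(Y_j)$. The other items contribute a subprobability $\tilde p$ with $\|\tilde p-p_0\|_1\le o(1)+Cnk_0SJ^{-4}\to0$. Hence $\tilde p/p_0\ge1/2$ with probability tending to one.
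\end{proof}

With known intercepts, $EZ_0(\cA)=\Pi(\cA)$. Lemmas \ref{lem:prior}(i) and \ref{lem:evidence} then give \eqref{eq:guarantee}.

\section{Proofs of Theorem \ref{thm:fail} and Proposition \ref{prop:any}}\label{app:fail}

Put $p_j=\Phi(d_{0j})$ and $\kappa_j=\kappa(d_{0j})$. Here we normalize the posterior numerator as
\[
Z(\cA)=\prod_{j\in\cN}\Big\{\frac{n+1}{\kappa_j}\binom n{s_j}\Big\}\int_\cA p(Y\mid B,\Theta,d)\,d\Pi .
\]

\subsection{The Evidence Is Large}\label{app:large}

Restrict to the event that the first $n$ columns of $\Gamma$ consist of ones and the others vanish. Its probability is at least
\[
\frac1{eJ}\prod_{l=1}^nEv_l^{J(n-l+1)}\ge\frac1{eJ}\Big(\frac{\alpha}{2nJ}\Big)^n.
\]
The law of the first $n$ columns of $\Theta$ dominates $\{2\phi(2)/n^2\}^{n^2}$ times the law of $I_n+\Delta$, where $\Delta$ has iid entries uniform on $[-n^{-2},n^{-2}]$. Under the latter law, $B_j'\theta_i=b_{ji}+\xi_{ij}$. Given $b$, the error $\xi_{ij}$ has mean zero and $E\xi_{ij}^2\le|b_j|^2/n^4+J^{-4}$.

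By \eqref{eq:jensen}, up to a constant factor we may replace the likelihood by that of Section \ref{sec:example}, multiplied by $\prod_j\exp\{-|b_j|^2/(2n^3)\}$. The integral now factorizes over items. The factor of item $j$ depends on $Y_j$ only through $s_j$, by exchangeability of the respondents. Since $E|b_j|^2=2n/\lambda_1^2$, \eqref{eq:billiard} shows that it is at least
\[
\binom n{s_j}^{-1}\Big\{\frac{0.9908}{n+1}-\frac1{\lambda_1^2n^2}\Big\}\ge\binom n{s_j}^{-1}\frac{0.99}{n+1}.
\]
The non-null items together contribute at least $e^{-Cn^2}$. If $\sum_jd_{0j}^2\le3J$, then \eqref{eq:kappa} gives, for every $Y$,
\begin{equation}\label{eq:large}
\log Z(\Omega)\ge(1.77-1.5+\log0.99)J-Cn^2\log n-Cn\log(J/\alpha)\ge0.2J,
\end{equation}
provided that the constant in the theorem is large enough. In case (b), $\sum_jd_{0j}^2\le3J$ with probability tending to one.

\subsection{Low Rank Explanations Contribute Little}\label{app:low}

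Let $U=\Theta B'$. We will choose a small $\delta=\delta(a)\le1$, and we put $\mu=\delta^2\phi(a+1)/2$. Let $\cA_x$ be the event that, after deleting a set $I_0$ of at most $x$ null items, the remaining null columns of $U$ are entrywise within $\delta$ of a matrix $\tilde U$ of rank at most $cn$.

\emph{Typical data.} Let $\cG$ be the event that $|s_j/n-p_j|\le\delta$ for all $j\in\cN$, and that
\begin{equation}\label{eq:signtest}
\sum_{j\in I}\ \sum_{i:\,M_{ij}<0}(Y_{ij}-p_j)\ge-\mu nm
\end{equation}
for every $I\subset\cN$ of size $m\ge n$ and every $n\times m$ matrix $M$ of rank at most $cn+1$. The entries of such a matrix are quadratic polynomials in at most $3cnm$ variables. For small $c$, the set $\{M_{ij}<0\}$ therefore has at most $e^{\mu^2nm}$ possible values. For each of them, \eqref{eq:signtest} fails with probability at most $e^{-2\mu^2nm}$ by Hoeffding's inequality. There are at most $J^m$ sets $I$, and $\log J=o(n)$. Hoeffding's inequality also handles the totals, so $P(\cG)\to1$.

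\emph{Change of measure.} Define
\[
H_j(s)=\frac{n+1}{\kappa_j}\binom nsp_j^s(1-p_j)^{n-s}\le Cn .
\]
Let $E_U$ and $P_U$ refer to drawing $d$ from the prior and then $Y$ from the model, given $U$. The items are independent under $P_U$. Bound the likelihood of the non-null items by one. For any event $\cA$ not involving $d$, we obtain
\begin{equation}\label{eq:change}
E[\one_\cG Z(\cA)\mid d_0]\le\int_\cA E_U\Big[\one_\cG\prod_{j\in\cN}H_j(s_j)\Big]d\Pi .
\end{equation}
Fix $U\in\cA_x$, with its $I_0$ and $\tilde U$. For $j\in\cN\setminus I_0$ let
\[
T_j=\{i:d_j+\tilde U_{ij}<d_{0j}-2\delta\},
\]
and call $j$ \emph{regular} if $|T_j|\le\delta n$.

\emph{Regular items.} Let $\varrho=\phi/(1-\Phi)$ be the normal hazard rate, which is increasing. For $s<n$,
\[
\frac{\partial}{\partial d_j}P_U(s_j>s\mid d_j)=E_U\Big[\one\{s_j=s\}\sum_{i:\,Y_{ij}=0}\varrho(d_j+U_{ij})\ \Big|\ d_j\Big].
\]
The left side integrates to one over $d_j\in\mathbb R$. If $j$ is regular and $s\le n(p_j+\delta)$, the inner sum is at least $n(1-p_j-2\delta)\varrho(d_{0j}-3\delta)$. Since $\psi\le\lambda_1/2$,
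\[
P_U(s_j=s,\ j\text{ regular})\le\frac{\lambda_1/2}{n(1-p_j-2\delta)\varrho(d_{0j}-3\delta)}\le e^{0.05}\frac{\kappa_j}{n+1}.
\]
The last step holds for small $\delta(a)$, because $(1-p_j)\varrho(d_{0j})=\phi(d_{0j})$. As $\sum_sH_j(s)=(n+1)/\kappa_j$, it follows that
\[
E_U\big[H_j(s_j)\one\{j\text{ regular},\ |s_j/n-p_j|\le\delta\}\big]\le e^{0.05}.
\]

\emph{Irregular items.} Let $I$ be the set of irregular items, and suppose that $m=|I|\ge n$. Take $M_{ij}=d_j+\tilde U_{ij}-d_{0j}+2\delta$ in \eqref{eq:signtest}. For $i\in T_j$ we have $\Phi(d_j+U_{ij})\le p_j-\delta\phi(a+1)$. Under $P_U$, given $d$, the left side of \eqref{eq:signtest} thus has mean at most $-2\mu nm$. So \eqref{eq:signtest}, which involves only the items in $I$, holds with probability at most $e^{-2\mu^2nm}$.

Sum over the possible sets $I$. The items outside $I_0$ contribute to the integrand of \eqref{eq:change} a factor of at most
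\[
e^{0.05J}\Big\{\sum_{m<n}(CnJ)^m+\sum_{m\ge n}\big(CnJe^{-2\mu^2n}\big)^m\Big\}\le e^{0.06J}.
\]
With \eqref{eq:large}, this proves that $E\,\Pi(\cA_0\mid Y)\to0$.

In case (b), we also average over $d_{0j}$ for $j\in I_0$. For every $s$,
\begin{equation}\label{eq:avg}
EH_j(s)=\frac{2(n+1)}{\lambda_1}\binom ns\int g(x)\phi(x)\Phi(x)^s\{1-\Phi(x)\}^{n-s}dx\le\frac{2\|g\|_\infty}{\lambda_1}.
\end{equation}
For a small constant $\epsilon>0$ we get $E[\one_\cG Z(\cA_{\epsilon J})]\le e^{0.1J}$, and hence $E\,\Pi(\cA_{\epsilon J}\mid Y)\to0$.

\subsection{Proof of Theorem \ref{thm:fail}}

By \eqref{eq:change}, $E[\one_\cG Z(\cA)]\le(Cn)^J\Pi(\cA)$. The conclusion of Lemma \ref{lem:prior}(ii) with $T=2J\log n$ therefore holds with high posterior probability. On that event, the inactive loadings change each entry of $U$ by at most $CT^{3/2}/J^2\to0$. So $K(B)\le cn$ implies $\cA_0$, which proves (a).

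In case (b), \eqref{eq:avg} gives $E[\one_\cG Z(\cA)]\le C^J\Pi(\cA)$. By Lemma \ref{lem:prior}(i), $K(B)\le C'J/\log J$ with high posterior probability. The columns with fewer than $(\epsilon/C')\log J$ active loadings then involve at most $\epsilon J$ items. If there are at most $cn$ other columns, $\cA_{\epsilon J}$ occurs. It also occurs, with $\tilde U=0$, if at most $\epsilon J$ null items have an active loading. This proves (b). \qed

\subsection{Proof of Proposition \ref{prop:any}}

Section \ref{app:low} used only an upper bound on the prior density of $d_j$, so it holds with $\kappa_j=\|\varpi\|_\infty/\phi(d_{0j})$. In Section \ref{app:large}, replace $I_n$ by $tI_n$ for a constant $t$. The variable $tB_{ji}+\varepsilon_{ij}$ has density at most $\lambda_1/(2t)$. For large $t$, the pass rate therefore has density at least $10\|\varpi\|_\infty$ on an open interval around $1/2$. Choose $a\le1$ so that this interval contains $[\Phi(-2a),\Phi(2a)]$.

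With probability tending to one, every null item has $s_j/n\in[\Phi(-2a),\Phi(2a)]$. Its factor in $Z(\Omega)$ is then at least $9\|\varpi\|_\infty/\kappa_j\ge2$. Each other item has a factor of at least $e^{-Cn}$, as is seen by restricting its intercept and loadings to $[-1,1]$. Thus $\log Z(\Omega)\ge0.2J$, and the rest of the proof is unchanged. \qed

\section{Proof of Theorem \ref{thm:hold}}\label{app:hold}

Let $h_n(s)$ be the posterior mean of $h(d_j)$ given $s_j=s$, for an item with zero loadings. Then $0\le h_n\le\rho:=h(0)$, and the true null columns are iid with law $h_nm_0$. Let $\tilde E$ denote expectation when all parameters are drawn from $\Pi$ and $Y$ is drawn from the model. For an event $\cG$ about the null responses,
\begin{equation}\label{eq:tilt}
E[\one_\cG Z_0(\cA)]=\tilde E\Big[\one_\cA\one_\cG\prod_{j\in\cN}h_n(s_j)\Big].
\end{equation}
Take $\cA=\{K(B)>k_*\}$ with $k_*=C_0k_0S$. By Lemma \ref{lem:evidence}, it suffices to make \eqref{eq:tilt} of order $o(J^{-C_1k_0S})$ for some $\cG$ of true probability tending to one. We split according to $\sigma=\sum_k\omega_k$, the expected number of slab loadings per item.

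\subsection{The Gain on One Item}

For $u\in\mathbb R^n$ define
\[
D(u)=\min_{x\in\mathbb R}\frac1n\sum_i\min\{(u_i-x)^2,1\}.
\]
Given an intercept $d$ and an integer $Q$, let $p_i=\Phi(d+u_i)$ and $q_i=\lfloor Qp_i\rfloor/Q$. Let $\tilde p$ and $\tilde q$ be these vectors minus their averages. For a response vector $y$ put
\[
X=\langle y,\tilde q\rangle-|\tilde q|^2/8,\qquad W=\exp(-\Lambda X/n)\le e^{2\Lambda}.
\]

\begin{lemma}\label{lem:item}
Let $d\sim\psi$, and let $y_i\sim\text{\rm Bernoulli}(p_i)$ independently given $d$, with total $s$. There is $c_2>0$ such that, for every sufficiently large constant $\Lambda$ and all $u$ and $Q$,
\[
E[h_n(s)W]\le e^{\Lambda/Q^2}\big\{e^{-c_2\Lambda D(u)}+C_\Lambda/n\big\}.
\]
\end{lemma}

\begin{proof}
The function $H=h\circ\Phi^{-1}$ is $C^2$ with compact support in $(0,1)$. The density $w$ of $\Phi(d)$ is bounded below, locally Lipschitz, and tends to infinity at both ends. Truncating it at a high level gives a Lipschitz function $w_1\le w$ that equals $w$ on the support of $H$. For all $p\in(0,1)$ and $x\in[0,1]$,
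\[
\{H(p)-H(x)\}w(p)\le\{H(p)-H(x)\}w_1(p)\le H'(x)w_1(x)(p-x)+C(p-x)^2 .
\]
Take $x=s/n$ and integrate against the Beta$(s+1,n-s+1)$ density. This gives $h_n(s)\le H(s/n)+C/n$. Hence $E[h_n(s)\mid d]\le H(\bar p)+C/n$, where $\bar p$ is the average of the $p_i$.

Let $x$ attain the minimum in $D=D(u)$, and put $x'=x+n^{-1}\sum_i(u_i-x)\one\{|u_i-x|\le1\}$. Then $(x'-x)^2\le D$, and Taylor's formula gives $|\bar p-\Phi(d+x')|\le CD$ for all $d$. Both $h$ and $\psi$ are even and unimodal, so $\int\psi(d)h(d+x')\,dd\le\int\psi h=1$ by Anderson's inequality \cite{And}. Thus
\begin{equation}\label{eq:anderson}
EH(\bar p)\le1+CD .
\end{equation}
If $H(\bar p)>0$, then $z=\Phi^{-1}(\bar p)$ is bounded and $|p_i-\bar p|\ge c\min\{|d+u_i-z|,1\}$. In that case $|\tilde p|^2\ge c_1nD$.

Since $|\tilde p-\tilde q|^2\le n/Q^2$, we have $2\langle p,\tilde q\rangle\ge|\tilde p|^2+|\tilde q|^2-n/Q^2$. Therefore
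\[
X\ge\frac{|\tilde p|^2}2-\frac n{2Q^2}-R,\qquad R=\big(-\langle y-p,\tilde q\rangle-\tfrac38|\tilde q|^2\big)_+ .
\]
Here $R\le n$, and $E[R\mid d]\le1$ by Hoeffding's lemma and $x_+\le e^x$. Using $e^{\Lambda R/n}\le1+e^\Lambda R/n$, we get
\[
E[h_n(s)W\mid d]\le e^{\Lambda/Q^2}\big\{H(\bar p)e^{-c_1\Lambda D/2}+C_\Lambda/n\big\}.
\]
Now apply \eqref{eq:anderson} and take $c_2=c_1/4$.
\end{proof}

Split the respondents into $\lfloor n/2\rfloor$ fixed pairs. Call column $k$ \emph{spread} if $|\theta_{ik}-\theta_{i'k}|\ge1/2$ for at least half of the pairs $(i,i')$. Each pair does so with probability above $0.7$, so a column fails to be spread with probability at most $e^{-c_0n}$.

Suppose that item $j$ has a slab loading in a spread column, and let $u=\Theta b_j$. Condition on everything except that loading. For $x\le1$, each of the separated pairs has $|u_i-u_{i'}|\le x$ with probability at most $2\lambda_1x\le x$. By Markov's inequality, $D(u)\ge x^2/40$ with probability at least $1-2x$. We can therefore fix $\Lambda$, and then a constant $Q_1$, so that for such an item
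\begin{equation}\label{eq:fifty}
E[h_n(s)W]\le1/50\qquad\text{when }Q=Q_1,
\end{equation}
where the expectation now includes the slab loadings.

\subsection{A Uniform Test}

Let $X_j$ and $W_j$ be computed from $Y_j$, $d_j$ and $u=\Theta b_j$. Let $\cG_1$ be the event that
\begin{equation}\label{eq:uniform}
\sum_{j\in I}X_j\le nK\log\{8e(1+mQ/K)\}+CN\log J
\end{equation}
simultaneously for all $Q\le n$, all $I\subset\cN$ of size $m\ge1$, and all $(\Theta,b,d)$ such that the rows $I$ of $b$ have $N\ge m$ nonzero entries, lying in at most $K\le J$ columns.

Under the truth, $Ee^{X_j}\le1$ for fixed $q$, by Hoeffding's lemma and $\sum_i\tilde q_i=0$. Fix $(Q,m,K,N)$ and relabel the columns as $1,\dots,K$. There are at most $J^{3N}$ choices of $I$ and of the nonzero positions. For each choice, the array $(q_{ij})$ is determined by the signs of at most $nmQ$ quadratic polynomials in $nK+N+m$ variables. The logarithm of the number of arrays is thus at most $(nK+2N)\log\{8e(1+mQ/K)\}$. For large $C$, Markov's inequality and a union bound give $P(\cG_1)\to1$.

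Put $t=C\Lambda(\log J)/n$, with $C$ as in \eqref{eq:uniform}. Then $t\to0$.

\subsection{The Case $\sigma\le1/t$}

The event $K_+>J$ contributes at most $\rho^JJ^{-J/2}\le e^{-J}$ to \eqref{eq:tilt}, so assume $K_+\le J$. Condition on $\cF=(\omega,\Gamma,\Theta)$, which makes the items independent. Partition $\cN$ into three sets.
\begin{itemize}
\item $I_0$ contains the items with no slab loading. For these put $W_j=1$.
\item $I_1$ contains the items with a slab loading in a spread column. For these use $Q=Q_1$.
\item $I_2$ contains the remaining items. For these use $Q=n$.
\end{itemize}
Given $(\cF,b_j,d_j)$, deleting the spikes changes the law of $Y_j$ by at most $\zeta=\sum_{i,k}|\theta_{ik}|/\lambda_{0k}$ in total variation. Since $h_nW_j$ is bounded, Lemma \ref{lem:item} and \eqref{eq:fifty} give
\[
\tilde E[h_n(s_j)W_j\mid\cF]\le e^{C\zeta}a_j,\qquad a_j=1,\ \ 1/50,\ \ e^{C/n}\quad\text{on } I_0,\ I_1,\ I_2\text{ respectively.}
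\]

Let $N_j$ be the number of slab loadings of item $j$, and let $K_2$ be the number of nonzero columns of $\Gamma$ that are not spread. The rows $I_2$ have at most $JK_2$ slab loadings. Applying \eqref{eq:uniform} to $I_1$ and to $I_2$, we find on $\cG_1$ that
\[
1\le\exp\Big\{CK_++|I_1|+t\sum_{j\in I_1}N_j+CK_2\frac{J\log J}n\Big\}\prod_{j\in\cN}W_j .
\]
Here we used $\Lambda\log\{8e(1+Q_1x)\}\le C+x$.

Bound $\one_\cA$ by $\sum_j\sum_{k>k_*}\one\{B_{jk}\text{ active}\}$. Each term concerns one item, whose factor $h_nW_j$ is at most $Ca_j$. The present case therefore contributes to \eqref{eq:tilt} at most
\begin{equation}\label{eq:xi}
C\sum_j\sum_{k>k_*}\tilde E\big[\Pi(B_{jk}\text{ active}\mid\cF)\,\Xi_1\Xi_2\Xi_3\big],
\end{equation}
where
\[
\Xi_1=e^{CJ\zeta},\qquad\Xi_2=e^{CK_++CK_2J(\log J)/n},\qquad\Xi_3=\one\{\sigma\le1/t\}\prod_{j\in I_1}\frac{e^{1+tN_j}}{50}.
\]
Each of these has a bounded sixth moment.
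\begin{itemize}
\item Since $J\zeta\le\sum_{i,k}|\theta_{ik}|/(Jk^3)$, we have $\tilde E\,\Xi_1^6\le e^{Cn/J}$.
\item If $c$ in the theorem is small, then $6CJ(\log J)/n\le c_0n$. Given $\Gamma$, the columns of $\Theta$ are independent, so $\tilde E[\Xi_2^6\mid\Gamma]\le(2e^{6C})^{K_+}$. The variable $K_+$ is Poisson with mean at most one.
\item Given $(\omega,\Theta)$, the rows of $\Gamma$ are independent. Condition also on $j\in I_1$ and on the first spread column that $j$ uses. Then $N_j-1$ is stochastically dominated by a sum of independent Bernoulli$(\omega_k)$ variables. For $\sigma\le1/t$, the conditional mean of $e^{6tN_j}$ is at most $\exp\{6t+\sigma(e^{6t}-1)\}\le e^8$. Since $(e/50)^6e^8<1$, we get $\tilde E\,\Xi_3^6\le1$.
\end{itemize}
By H\"older's inequality and Lemma \ref{lem:prior}(i), \eqref{eq:xi} is at most $CJ^{1-k_*/2}$.

\subsection{The Case $\sigma>1/t$}

With many loadings per item, the model predicts pass rates near $1/2$, which the data contradict. For a small constant $\eta_0$, let $\cG_2$ be the event that at least $J/4$ null items have $|s_j/n-1/2|\ge\eta_0$. Its true probability tends to one by the law of large numbers.

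Fix $\omega$ and a small constant $\eta>0$. Given $\Theta$, the items are iid. Let
\[
G(\Theta)=\tilde E\big[\,|s_j/n-1/2|\ \big|\ \omega,\Theta\big],\qquad z=B_j/|B_j|.
\]
Let $f(x)$ be $1/2+x/(2\eta)$ clipped to $[0,1]$, and let $\chi(x)=\min\{1,(2-|x|/\eta)_+\}$. Since $Y_{ij}=\one\{|B_j|z'\theta_i+d_j+\varepsilon_{ij}>0\}$,
\[
|Y_{ij}-f(z'\theta_i)|\le\chi(z'\theta_i)+\one\{|d_j+\varepsilon_{ij}|\ge\eta|B_j|\}.
\]
The number of $k$ with $|B_{jk}|\ge1$ is a sum of independent indicators with mean at least $\sigma/2\to\infty$. The last term therefore has mean $o(1)$, and $G\le G_1+o(1)$, where
\[
G_1(\Theta)=E_z\Big[\Big|\frac1n\sum_if(z'\theta_i)-\frac12\Big|+\frac1n\sum_i\chi(z'\theta_i)\Big].
\]
The mean of $G_1(\Theta)$ is at most $n^{-1/2}+2\eta$.

By sign symmetry, $Ez_kz_l=0$ for $k\ne l$. Let $N'$ count the $l\ne k$ with $|B_{jl}|\ge1$. Then $z_k^2\le(1+B_{jk}^2)/(1+N')$ and $E(1+N')^{-1}=\int_0^1Ex^{N'}dx\le1/EN'$. Hence $Ez_k^2\le C/\sigma$, and
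\[
|G_1(\Theta+\Delta)-G_1(\Theta)|\le\frac2\eta\Big(\frac1n\sum_{i,k}\Delta_{ik}^2Ez_k^2\Big)^{1/2}\le\frac{C\|\Delta\|_F}{\eta\sqrt{n\sigma}}.
\]
An $L$-Lipschitz function of independent standard normal variables exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$ \cite[Theorem 5.6]{BLM}. This extends to countably many variables by martingale convergence. So $G\le4\eta$ except with probability $e^{-c\eta^4n/t}$.

When $G\le4\eta$, the event $\cG_2$ has conditional probability at most $2^J(4\eta/\eta_0)^{J/4}$. This case thus contributes to \eqref{eq:tilt} at most
\[
\rho^J\big\{2^J(4\eta/\eta_0)^{J/4}+e^{-c\eta^4n/t}\big\}\le2e^{-J}.
\]
For the last inequality, choose $\eta$ small and then the constant in $J\le cn^2/\log n$, noting that $n/t\asymp n^2/\log n$.

With $\cG=\cG_1\cap\cG_2$, we have bounded \eqref{eq:tilt} by $CJ^{1-k_*/2}+3e^{-J}$. By (A), this is $o(J^{-C_1k_0S})$ when $C_0$ is large. \qed

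\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Put $M=S+k_0-1$, $K=\lfloor S/24\rfloor$, $m=\lceil S/2\rceil$, $\eta=n^{-2/5}$ and $T=n^{1/5}$. Since $r=O(\log n)$, assumption (A) holds and $k_0S\log J=o(T)$.

\emph{The loading matrix.} Let $X^0$ be the $M\times k_0$ matrix whose first $k_0$ rows, the anchors, are $e_l/2$, and whose other entries are independent and uniform on $[-1/(2k_0),1/(2k_0)]$. We claim that the following holds with probability tending to one.
\begin{quote}
$(*)$ No $X\in[-1,1]^{M\times K}$ has $m$ non-anchor rows $j$, each with fewer than $r$ nonzero entries, such that $|2\langle X_j,X_l\rangle-X^0_{jl}|\le4\eta$ for all $l\le k_0$.
\end{quote}
Choose the $m$ rows and their supports, and round their entries and those of the anchors to multiples of $\eta/r$. There are at most $2^Sn^{rm+Kk_0}\le2^Sn^{k_0m/6}$ outcomes. Rounding changes $2\langle X_j,X_l\rangle$ by at most $4\eta$. Each outcome is therefore compatible with $X^0$ with probability at most $(16\eta k_0)^{k_0m}\le n^{-k_0m/3}$. A union bound proves the claim.

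Fix an $X^0$ that satisfies $(*)$, has nonzero non-anchor entries, and has every $k_0$ rows linearly independent. Put $B_{0j}=X^0_j/(1-|X^0_j|^2)^{1/2}$ for $j\le M$, and let the other rows vanish. Then $|B_{0j}|^2\le1/3$, which gives (B). The other stated properties of $B_0$ follow from the anchors and from $M\ge2k_0+1$.

\emph{The correlations are learned.} With $\Theta$ integrated out, the rows of $Y$ are the sign patterns of independent $N(0,I+BB')$ vectors. Let $L(B)$ be this likelihood and $R(B)$ the correlation matrix. Two items agree with probability $1/2+\arcsin(R_{jl})/\pi$, and $R_{jl}(B_0)=\langle X^0_j,X^0_l\rangle$ for $j\ne l\le M$.

Reject if some empirical agreement rate among the first $M$ items is more than $\eta/(2\pi)$ from its true value. Against any $B$ with $\max_{j,l\le M}|R_{jl}(B)-R_{jl}(B_0)|>\eta$, both errors of this test are at most $e^{-cT}$ by Hoeffding's inequality. By Lemma \ref{lem:evidence}, this maximum is at most $\eta$ with high posterior probability. The conclusion of Lemma \ref{lem:prior}(ii) holds with high posterior probability for the same reason.

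\emph{Rows with many loadings are inflated.} Let $\nu_j$ be the number of slab loadings in row $j$, and let $\mathcal D_{jl}=\{\nu_j=l,\ |b_j|\le2\}$. In this paragraph the data are fixed and $E$ is the prior expectation. Adding a column $xe_j$ to $b$ has the same effect on $L$ as dividing row $j$ by $t_x=\sqrt{1+x^2}$.

The Mecke formula \cite[Theorem 4.1]{LP} states that $E\sum_{y\in\xi}f(y,\xi)=\int Ef(y,\xi\cup\{y\})\,\mu(dy)$ for a Poisson process $\xi$ with intensity $\mu$. Apply it to the columns supported on item $j$ alone, of which there are at most $l+1$ when $\nu_j=l+1$. Then rescale the other $l$ loadings of row $j$ by $t_x$. This gives
\[
(l+1)\,EL(b)\ge\frac\alpha J\int\psi(x)\,E\Big[L(b)\one\{\nu_j=l\}\,t_x^{\,l}\,e^{-\lambda_1(t_x-1)\|b_j\|_1}\Big]dx .
\]
On $\mathcal D_{jl}$ we have $\|b_j\|_1\le2\sqrt l$. The set $\sqrt l\le\lambda_1|x|\le2\sqrt l$ has $\psi$-probability at least $e^{-l}/2$. On it, $t_x\ge\sqrt l/\lambda_1$ and the exponential is at least $e^{-4l}$. Since $2(l+1)\le e^{2l}$,
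\[
E[L(b)\one_{\mathcal D_{jl}}]\le J^2\big(e^7\lambda_1/\sqrt l\,\big)^l\,EL(b).
\]
Let $\mathcal D$ be the union of these events over $j\le J$ and $l\ge r$. The definition of $r$ gives $E[L(b)\one_{\mathcal D}]\le(2/J)EL(b)$.

It remains to restore the spikes. When they obey Lemma \ref{lem:prior}(ii), $x:=\|B-b\|_F\le CTS/(J^{3/2}n)$, so $nJx\to0$. Also
\[
(1-x)^2(I+bb')\preceq I+BB'\preceq(1+x)^2(I+bb').
\]
Orthant probabilities do not change when the covariance is multiplied by a scalar. Comparing Gaussian densities therefore shows that $L(B)$ and $L(b)$ differ by a factor of at most $\{(1+x)/(1-x)\}^{nJ}\to1$. Given $b$, the spike bounds have prior probability at least $1/2$. Hence the posterior probability that they hold and $\mathcal D$ occurs is $O(1/J)$. With high posterior probability, then, every row with $|b_j|\le2$ has $\nu_j<r$.

\emph{Conclusion.} Suppose that the events above hold and that $K(B)\le K$. For $j\le M$, let $X_j$ consist of the first $K$ coordinates of $b_j/(1+|b_j|^2)^{1/2}$. The omitted loadings are spikes or are inactive, and have norm $o(\eta)$ in each row. Hence the off-diagonal entries of $XX'-X^0X^{0\prime}$ are at most $2\eta$ in absolute value.

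On the set $I=\{j\le M:|b_j|>2\}$, the diagonal entries of this matrix are at least $4/5-1/4-\eta\ge1/2$. Since $M\eta\to0$, the restriction of $XX'$ to $I$ is positive definite, which forces $|I|\le K$. At least $S-1-K\ge m$ non-anchor rows therefore have $|b_j|\le2$, and so have fewer than $r$ nonzero entries. This contradicts $(*)$. \qed

\end{document}
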